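# The Key-Theorem in Hilbert Space: Sharp Approximate Solvability without Closedness, and Criteria for Exact Solvability

Claude

*Autonomous unpublished manuscript*

**Summary:** For any two closed convex cones in a Hilbert space, the system of the key-theorem can be solved with a prescribed margin and an arbitrarily small defect. We determine the best possible general bounds for the defect and the size of the solution. We also characterize the pairs of cones for which the system is exactly solvable and, in $\mathbb R^n$, the ordering cones for which no closedness assumption is needed.

## 1. Introduction

Lehmann and Oettli [2, theorem 2] extended Tucker's key-theorem [1] as follows. If $P,Q\subset\mathbb R^n$ are closed convex cones and $Q-P$ is closed, then the system

$$x\in P\cap Q,\qquad \xi\in P^-\cap Q^+,\qquad x+\xi\in(Q+Q^+)^o \tag{1}$$

has a solution. Here $Q^+$ and $P^-$ are the positive and the negative polar, and $^o$ denotes the interior. Without the assumption on $Q-P$ the statement is false, even for $Q=\mathbb R^3_+$. It is also suggested in [2] that the theorem is confined to finite dimension.

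We prove a key-theorem which needs neither assumption. Let $P,Q$ be closed convex cones in a Hilbert space. We prescribe an arbitrary vector $e$, the *margin*, and consider

$$x\in Q,\qquad \xi\in Q^+,\qquad x+\xi\in e+(Q+Q^+). \tag{2}$$

The violation of the remaining conditions of (1) is measured by the *defect*

$$r(x,\xi)=\big(\operatorname{dist}(x,P)^2+\operatorname{dist}(\xi,P^-)^2\big)^{1/2}.$$

Theorem 2 shows that for every $N>|e|$ system (2) has a solution with

$$|x+\xi|\le N,\qquad r(x,\xi)\le\tfrac12\Big(N-\sqrt{N^2-|e|^2}\Big).$$

Thus the defect tends to zero while the margin stays fixed, at a rate independent of the cones and of the dimension. These solutions converge to one of defect zero whenever such a solution exists.

Theorem 3 gives a necessary and sufficient condition for exact solvability in Hilbert space, with the quasi-interior in place of the interior. It contains the theorem of [2]. Theorem 4 is an alternative for the ordering cone $Q\subset\mathbb R^n$: either (1) is solvable for every closed convex cone $P$, or there is one $P$ and one $e$ for which the above bound is attained for every $N$. A condition on three orthonormal vectors decides between the two cases. As an application we treat monotone complementarity problems.

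Berman and Tarsy [3] gave another geometric version of Tucker's theorem, again in finite dimension. Later work describes how strict complementarity fails for non-polyhedral cones. Peña and Roshchina [4] do this for products of cones, by comparing a linear image of the cone with its closure; our theorem 3 is of the same nature. Tunçel and Wolkowicz [5] relate the failure to duality gaps, and Pataki [6] gives a normal form for it in semidefinite programming. Replacing closedness by approximate solvability is a familiar device for Farkas' lemma; see [7] and, for Hilbert spaces, [8].

After normalization our bound says that a defect $\delta$ permits a margin of order $\sqrt\delta$, whereas merely perturbing an exact solution of the non-strict system gives order $\delta$. For the orthant this square root is well known from central trajectories, on which $x_i\xi_i=\mu$ and hence $x_i+\xi_i\ge2\sqrt\mu$; such trajectories were studied by McLinden [9]. Barriers [10] provide them for solid pointed cones in $\mathbb R^n$, with estimates involving a parameter that can be as large as $n$.

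We use no barrier. Kirszbraun's theorem supplies, for every cone, a substitute for the componentwise functions $\max(|w_i|,e_i)$ and $(w_i^2+e_i^2)^{1/2}$; the latter is used for smoothing in [11]. We compose this map with a reflection, as in the splitting method of [12]. We have not found this construction, the sharp bound, or theorem 4 in the literature.

## 2. Prerequisites

$H$ is a real Hilbert space with inner product $\xi^Tx$ and norm $|x|$. The word *cone* always means a nonvoid closed convex cone. We put $P^+=\{\xi\mid \xi^Tx\ge0\ \forall x\in P\}$ and $P^-=-P^+$. For the ordering cone $Q$ we write

$$K=Q+Q^+,\qquad S=Q\cap Q^+,\qquad z\ge e\iff z-e\in K.$$

The following facts are standard. For i), iv) and vii) see [13].

**i)** $P^{++}=P$, $\ (P+Q)^+=P^+\cap Q^+$, $\ (P\cap Q)^+=\overline{P^++Q^+}$. For a continuous linear map $A$ between Hilbert spaces, $(A^{-1}P)^+=\overline{A^TP^+}$.

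**ii)** $K$ is closed. Indeed $|x|^2+|\xi|^2\le|x+\xi|^2$ on $Q\times Q^+$, so in a convergent sequence of sums we may pass to weak limits of the summands. Hence $K=S^+$, and the ball of radius $\rho$ about $z$ lies in $K$ if and only if $s^Tz\ge\rho|s|$ for all $s\in S$.

The *quasi-interior* of $K$ is

$$K^\#=\{e\mid s^Te>0\ \ \forall s\in S\setminus\{0\}\}.$$

If $K^o\ne\emptyset$, then $K^\#=K^o$ by the separation theorem. If $H$ is separable, then $K^\#\neq\emptyset$: for $S\ne\{0\}$ take $\sum2^{-k}s_k$, with $(s_k)$ dense among the unit vectors of $S$.

**iii)** If a cone $C\subset S$ has finite dimension $d\ge1$, there is a unit vector $e$ with $s^Te\ge|s|/\sqrt d$ for all $s\in C$. In particular $K^o\neq\emptyset$ in $\mathbb R^n$.

To see this, let $y$ be the point of least norm in the convex hull of the unit vectors of $C$. Their mutual products are nonnegative, so a convex combination of $m$ of them has squared norm at least $1/m$. Thus $y\ne0$. Each of these unit vectors $s$ satisfies $s^Ty\ge|y|^2$, with equality for those which enter $y$ with positive weight. The latter lie in an affine space of dimension $d-1$, so Carathéodory's theorem permits $m\le d$. Take $e=y/|y|$.

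**iv)** (Moreau.) Every $z$ has a unique decomposition $z=p+\pi$ with $p\in P$, $\pi\in P^-$, $\pi^Tp=0$. Here $\operatorname{dist}(z,P)=|\pi|$ and $\operatorname{dist}(z,P^-)=|p|$. The reflection $Rz=p-\pi$ is nonexpansive, and $|Rz|=|z|$.

**v)** (Kirszbraun, Valentine [14].) A nonexpansive map from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.

**vi)** (Browder [15].) Let $U:H\to H$ be nonexpansive. For $0\le\lambda<1$ let $w_\lambda$ be the unique solution of $w=\lambda Uw$. If $U$ has a fixed point, then $w_\lambda$ converges in norm, as $\lambda\to1$, to the fixed point of least norm. Otherwise $|w_\lambda|\to\infty$.

We recall the argument. If $w_\lambda\to w$ weakly along a sequence $\lambda\to1$, then $w_\lambda-Uw_\lambda\to0$, and

$$|w_\lambda-w|^2+|w-Uw|^2=|w_\lambda-Uw|^2+o(1)\le|w_\lambda-w|^2+o(1).$$

So $w=Uw$, which proves the second assertion. If fixed points exist, they form a closed convex set; let $w^*$ be its point of least norm. For $\lambda>0$ the inequality $|w_\lambda/\lambda-w^*|\le|w_\lambda-w^*|$ gives $|w_\lambda|^2\le w_\lambda^Tw^*$. Hence $|w_\lambda|\le|w^*|$, all weak cluster points equal $w^*$, and $|w_\lambda-w^*|^2\le(w^*-w_\lambda)^Tw^*\to0$.

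**vii)** (Minty.) Let $M\subset H\times H$ be maximal monotone. Then every $z$ has a unique decomposition $z=p+\pi$ with $(p,\pi)\in M$, and the map $R_Mz=p-\pi$ is nonexpansive.

**viii)** In $\mathbb R^n$, $P\cap Q=\{0\}$ implies that $P-Q$ is closed. For compactness then gives a constant $c$ with $|p|+|q|\le c|p-q|$ on $P\times Q$.

## 3. Theorems

Unless the contrary is stated, $P$ and $Q$ are arbitrary cones in $H$.

**Theorem 1 (a nonexpansive upper bound):** *There is a map $\Phi:H\times H\to H$, depending only on $Q$, such that*

(a) $\ |\Phi(w,e)-\Phi(w',e')|^2\le|w-w'|^2+|e-e'|^2$;

(b) $\ \Phi(w,e)+w\in Q,\quad \Phi(w,e)-w\in Q^+,\quad \Phi(w,e)\ge e$;

(c) $\ \Phi(x-\xi,e)=x+\xi$ *whenever* $x\in Q,\ \xi\in Q^+,\ \xi^Tx=0,\ x+\xi\ge e$.

**Proof:** We prescribe the values (c), and in addition $\Phi(0,s)=s$ for $s\in S$. We check (a) for these prescriptions.

For two of the first kind,

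$$|(x+\xi)-(x'+\xi')|^2-|(x-\xi)-(x'-\xi')|^2=4(\xi-\xi')^T(x-x')=-4(\xi^Tx'+\xi'^Tx)\le0.$$

For two of the second kind, (a) is an equality. For one of each kind we use $|x+\xi|=|x-\xi|$ and $s^T(x+\xi)\ge s^Te$:

$$|x+\xi-s|^2\le|x-\xi|^2-2s^Te+|s|^2\le|x-\xi|^2+|e-s|^2.$$

Thus the prescriptions are consistent and define a nonexpansive map on a subset of $H\times H$. Extend it by v). Then (a) and (c) hold.

Now let $z=\Phi(w,e)$, $q\in Q$, $\sigma\in Q^+$, $s\in S$ and $t>0$. Since $\Phi(-t\sigma,0)=t\sigma$, $\Phi(tq,0)=tq$ and $\Phi(0,ts)=ts$, property (a) gives

$$\begin{aligned}
|z-t\sigma|^2&\le|w+t\sigma|^2+|e|^2,\\
|z-tq|^2&\le|w-tq|^2+|e|^2,\\
|z-ts|^2&\le|w|^2+|e-ts|^2.
\end{aligned}$$

The terms in $t^2$ cancel. Dividing by $t$ and letting $t\to\infty$ we obtain

$$\sigma^T(z+w)\ge0,\qquad q^T(z-w)\ge0,\qquad s^T(z-e)\ge0.$$

By i) and ii) this is (b). ∎

We shall use $\Phi$ in the following way. For any $w$ and $e$ put

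$$z=\Phi(w,e),\qquad x=\tfrac12(z+w),\qquad \xi=\tfrac12(z-w). \tag{3}$$

Then $(x,\xi)$ solves (2), by (b). From (a) and $\Phi(0,0)=0$ we also have

$$4\xi^Tx=|z|^2-|w|^2\le|e|^2. \tag{4}$$

**Theorem 2 (key-theorem):** *For every $e\in H$ and $0\le\lambda<1$, system (2) has a solution $(x_\lambda,\xi_\lambda)$ with $\xi_\lambda^Tx_\lambda\le|e|^2/4$ and*

$$|x_\lambda+\xi_\lambda|\le\frac{|e|}{\sqrt{1-\lambda^2}},\qquad r(x_\lambda,\xi_\lambda)\le\frac{|e|}2\sqrt{\frac{1-\lambda}{1+\lambda}}. \tag{5}$$

*The solutions can be chosen to behave as follows for $\lambda\to1$. If (2) has solutions of defect zero, then $(x_\lambda,\xi_\lambda)$ converges in norm to the one with least $|x+\xi|$. Otherwise $|x_\lambda+\xi_\lambda|\to\infty$.*

**Proof:** Let $R$ be the reflection iv) belonging to $P$, and put $Uw=R\,\Phi(w,e)$. This map is nonexpansive. Let $w=w_\lambda$ solve $w=\lambda Uw$, and define $z,x_\lambda,\xi_\lambda$ by (3). Then (2) and (4) hold. Since $|w|=\lambda|Rz|=\lambda|z|$, inequality (4) reads

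$$(1-\lambda^2)|z|^2\le|e|^2,$$

which is the first bound in (5).

Write $z=p+\pi$ according to iv). Then $w=\lambda(p-\pi)$, and so

$$x_\lambda=\tfrac{1+\lambda}2\,p+\tfrac{1-\lambda}2\,\pi,\qquad \xi_\lambda=\tfrac{1-\lambda}2\,p+\tfrac{1+\lambda}2\,\pi. \tag{6}$$

These are again decompositions of type iv). Hence

$$r(x_\lambda,\xi_\lambda)=\tfrac{1-\lambda}2\big(|\pi|^2+|p|^2\big)^{1/2}=\tfrac{1-\lambda}2|z|,$$

and the second bound follows from the first.

If $w$ is a fixed point of $U$, the same computation with $\lambda=1$ shows that (3) is a solution of defect zero. Conversely, let $(x,\xi)$ solve (2) with defect zero. Then $\xi^Tx$ is both nonnegative and nonpositive. By theorem 1(c) and iv),

$$\Phi(x-\xi,e)=x+\xi,\qquad R(x+\xi)=x-\xi.$$

So (3) is a one-to-one correspondence between the fixed points of $U$ and the solutions of defect zero, and under it $|w|=|x+\xi|$. The remaining assertions follow from vi), the continuity of $\Phi$, and $|w_\lambda|\le|x_\lambda+\xi_\lambda|$. ∎

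For $e\neq0$ the choice $\lambda=\sqrt{1-|e|^2/N^2}$ gives the form stated in the introduction. If (1) is solvable, a large multiple of a solution satisfies (2). In that case, for every $e\in K^o$, the pairs $(x_\lambda,\xi_\lambda)$ converge to a solution of (1).

Exact solvability is governed by the cone

$$D=S\cap\overline{P-Q}\cap\overline{P^--Q^+}.$$

**Theorem 3 (exact solvability):** *The system*

$$x\in P\cap Q,\qquad\xi\in P^-\cap Q^+,\qquad x+\xi\in K^\# \tag{7}$$

*has a solution if and only if $K^\#\ne\emptyset$ and $D=\{0\}$. The condition $D=\{0\}$ holds if one of the sets $P-Q$, $P^--Q^+$ is closed.*

**Proof:** Put $X=P\cap Q$ and $\Xi=P^-\cap Q^+$. By i), $X^-=\overline{P^--Q^+}$ and $\Xi^-=\overline{P-Q}$. The elements of $S$ are nonnegative on $X$ and on $\Xi$. Therefore

$$D=\{s\in S\mid s\perp X,\ s\perp\Xi\}. \tag{8}$$

This shows that the conditions are necessary.

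Conversely, let $D=\{0\}$ and $e\in K^\#$. We may assume $S\neq\{0\}$, since otherwise $x=\xi=0$ solves (7). The sets

$$S_k=\{s\in S\mid |s|\le1,\ s^Te\ge1/k\},\qquad k=1,2,\dots,$$

are weakly compact. By (8) each is covered by the weakly open sets $\{s\mid s^T(x+\xi)>0\}$ with $(x,\xi)\in X\times\Xi$. So countably many pairs $(x_j,\xi_j)$ suffice for all $k$. Put $(x,\xi)=\sum c_j(x_j,\xi_j)$, with $c_j>0$ small enough for convergence. Then $(x,\xi)\in X\times\Xi$. Every $s\in S\setminus\{0\}$ has a positive multiple in some $S_k$. Hence the nonnegative numbers $s^T(x_j+\xi_j)$ do not all vanish, and $x+\xi\in K^\#$.

For the last assertion we use the argument of [2]. Let $P-Q$ be closed and $s\in D$. Then $s+q\in P$ for some $q\in Q$. So $s+q\in X$, and (8) gives $0=s^T(s+q)\ge|s|^2$. The other case follows on replacing $(P,Q)$ by $(P^-,Q^+)$. ∎

In $\mathbb R^n$ we have $K^\#=K^o\neq\emptyset$, so that (7) is (1). We now show that (5) cannot be improved for any ordering cone in $\mathbb R^n$ for which (1) can fail at all.

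**Theorem 4 (the alternative for ordering cones):** *For a cone $Q\subset\mathbb R^n$ exactly one of the following holds:*

(A) *System (1) has a solution for every cone $P$.*

(B) *There are orthonormal vectors $u,s,v$ with $u\in Q$, $s\in Q\cap Q^+$, $v\in Q^+$.*

*If (B) holds, in $\mathbb R^n$ or in any Hilbert space, put $e=s$ and*

$$P=\{\alpha u+\beta s-\gamma v\mid\alpha\ge0,\ \gamma\ge0,\ \beta^2\le2\alpha\gamma\}.$$

*Then for every $0<\lambda<1$, each solution of (2) which obeys both bounds (5) satisfies both with equality.*

**Proof:** Suppose that (1) has no solution for some $P\subset\mathbb R^n$. By theorem 3, $D$ contains a unit vector $s$, and neither $P-Q$ nor $P^--Q^+$ is closed. By viii) there are unit vectors $u\in P\cap Q$ and $v\in P^-\cap Q^+$. They are orthogonal to each other, and by (8) to $s$. So (B) holds.

Now assume (B), and let $P$ be the stated cone. For $0\le\lambda<1$ put $\mu=\sqrt{1-\lambda^2}$ and

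$$p=(1+\lambda)u+\sqrt2\,\mu s-(1-\lambda)v,\qquad \pi=-(1-\lambda)u+\sqrt2\,\mu s+(1+\lambda)v.$$

Then $p\in P$. Also $\pi\in P^-$, because on $P$

$$\sqrt2\,\mu\beta\le2\mu\sqrt{\alpha\gamma}\le(1-\lambda)\alpha+(1+\lambda)\gamma.$$

Further $|p|=|\pi|=2$ and $\pi^Tp=0$. Consequently $|p+\pi|=2\sqrt2$, and

$$\pi^Tx+p^T\xi\le2\operatorname{dist}(x,P)+2\operatorname{dist}(\xi,P^-)\le2\sqrt2\,r(x,\xi).$$

For $x\in Q$ and $\xi\in Q^+$ we have $v^Tx\ge0$ and $u^T\xi\ge0$. Therefore

$$\begin{aligned}
2\sqrt2\,\mu\,s^T(x+\xi)&\le(4\lambda v+2\sqrt2\,\mu s)^Tx+(4\lambda u+2\sqrt2\,\mu s)^T\xi\\
&=2\lambda(\pi^Tx+p^T\xi)+(1-\lambda)(p+\pi)^T(x+\xi).
\end{aligned}$$

It follows that

$$\mu\,s^T(x+\xi)\le2\lambda\,r(x,\xi)+(1-\lambda)|x+\xi|\qquad(x\in Q,\ \xi\in Q^+). \tag{9}$$

For a solution of (2) with $e=s$ the left side is at least $\mu$. Inserting the bounds (5) on the right gives

$$\frac{\lambda(1-\lambda)}\mu+\frac{1-\lambda}\mu=\mu.$$

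So for $\lambda>0$ neither bound can hold strictly.

Finally, a solution of (1) for this $P$ would have $r=0$ and $s^T(x+\xi)>0$. Dividing (9) by $\mu$ and letting $\lambda\to1$ shows that this is impossible. Thus (B) excludes (A). ∎

Case (B) holds for $\mathbb R^n_+$ with $n\ge3$, and for the semidefinite matrices of order at least 3. Case (A) holds if $Q$ or $Q^+$ has interior points and all its proper faces have dimension at most one. It also holds if any two nonzero elements of $Q$ have a positive product, whatever the faces of $Q$ may be.

## 4. Corollaries

Let $H=\mathbb R^n$ and $0<\delta\le\frac12$. Consider all pairs with

$$x\in Q,\qquad\xi\in Q^+,\qquad|x+\xi|\le1,\qquad r(x,\xi)\le\delta.$$

Let $m(\delta)$ be the supremum of the radii of the balls in $K$ centered at such a sum $x+\xi$.

**Corollary 1:** *For all cones $P,Q\subset\mathbb R^n$,*

$$m(\delta)\ge2\sqrt{\delta(1-\delta)/n}.$$

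*If (1) has no solution, then $d=\dim D$ satisfies $1\le d\le n-2$, and*

$$\liminf_{\delta\to0}\frac{m(\delta)}{\sqrt\delta}\ge\frac2{\sqrt d}\ge\frac2{\sqrt{n-2}}.$$

*For every $n\ge3$ there is a pair $P,Q$ for which $m(\delta)/\sqrt\delta\to2/\sqrt{n-2}$.*

**Proof:** Put $\lambda=1-2\delta$ and $\mu=\sqrt{1-\lambda^2}=2\sqrt{\delta(1-\delta)}$. For a unit vector $e$, theorem 2 gives an admissible pair with $x+\xi\ge\mu e$. If $S=\{0\}$, then $K=\mathbb R^n$ and the first assertion is trivial. Otherwise choose $e$ by iii) with $C=S$, and apply ii).

Let (1) have no solution. The proof of theorem 4 shows that $D\neq\{0\}$ is orthogonal to two orthonormal vectors. So $1\le d\le n-2$. Choose $e$ by iii) with $C=D$. Take $x_0$ and $\xi_0$ in the relative interiors of $P\cap Q$ and $P^-\cap Q^+$, and put $z_0=x_0+\xi_0$. On $S$ we have $s^Tz_0\ge0$, and by (8) equality holds exactly on $D$.

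Let $0<\rho<1/\sqrt d$. The conditions $s^T(e+tz_0)>\rho$, for $t>0$, define an increasing open cover of the compact set of unit vectors of $S$. So one $t$, independent of $\delta$, serves for all these vectors. To the admissible pair with $x+\xi\ge\mu e$ add $\mu t(x_0,\xi_0)$, which does not increase the defect. Then divide by $1+\mu t|z_0|$. This gives

$$m(\delta)\ge\frac{\mu\rho}{1+\mu t|z_0|},$$

and the second assertion follows.

For the last one take $Q=\mathbb R^n_+$ and

$$P=\{(\alpha,y,-\gamma)\mid y\in\mathbb R^{n-2},\ \alpha\ge0,\ \gamma\ge0,\ |y|^2\le2\alpha\gamma\}.$$

Let $u,v$ be the first and last coordinate vectors, and let $s=(0,1,\dots,1,0)/\sqrt{n-2}$. The vectors $p,\pi$ of the preceding proof still lie in $P$ and $P^-$, so (9) holds. For admissible pairs it gives

$$\mu\,s^T(x+\xi)\le2\lambda\delta+2\delta=\mu^2.$$

Hence some coordinate of $x+\xi$ is at most $\mu/\sqrt{n-2}$, and $m(\delta)\le\mu/\sqrt{n-2}$. In particular (1) has no solution, so the matching lower estimate applies. ∎

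The conditions on $P$ may also be kept exact, the error being moved to $Q$. We return to Hilbert space.

**Corollary 2:** *For all cones $P,Q$, every $e\in H$ and $0<\varepsilon\le1$, the system*

$$p\in P,\quad\pi\in P^-,\quad\pi^Tp=0,\quad p+\varepsilon\pi\in Q,\quad\pi+\varepsilon p\in Q^+,\quad p+\pi\ge e$$

*has a solution with $|p+\pi|\le(1+\varepsilon)|e|/(2\sqrt\varepsilon)$.*

**Proof:** Use (5) and (6) with $\lambda=(1-\varepsilon)/(1+\varepsilon)$. ∎

The form of the key-theorem with linear maps in [2] requires both $B(A^{-1}P)$ and $Q-B(A^{-1}P)$ to be closed. Its approximate form requires neither.

**Corollary 3:** *Let $A:H_1\to H_2$ and $B:H_1\to H$ be continuous linear maps of Hilbert spaces, and let $P\subset H_2$, $Q\subset H$ be cones. For $e\in K^o$ and $0<\varepsilon<1$ the system*

$$Ax\in P,\qquad B^T\eta\in\overline{A^TP^-},\qquad Bx+\eta\ge e$$

*has a solution with*

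$$|Bx|^2+|\eta|^2\le|e|^2/\varepsilon,\qquad\operatorname{dist}(Bx,Q)^2+\operatorname{dist}(\eta,Q^+)^2\le\varepsilon|e|^2.$$

**Proof:** We may assume $e\ne0$. Let $V=\overline{B(A^{-1}P)}$. By i), $V^-=\{\eta\mid B^T\eta\in\overline{A^TP^-}\}$. Apply corollary 2 to $V$, $Q$ and $\theta e$, where $1<\theta<2/(1+\varepsilon)$. We obtain $p\in V$ and $\eta\in V^-$ with

$$|p|^2+|\eta|^2<|e|^2/\varepsilon,\qquad p+\eta-e\in(\theta-1)e+K\subset K^o,$$

$$\operatorname{dist}(p,Q)^2+\operatorname{dist}(\eta,Q^+)^2\le\varepsilon^2(|\eta|^2+|p|^2)<\varepsilon|e|^2.$$

These strict conditions persist when $p$ is replaced by a sufficiently close $Bx$ with $Ax\in P$. ∎

## 5. The complementarity problem: an application

Let $M\subset H\times H$ be maximal monotone. The complementarity problem asks for

$$(x,\xi)\in M,\qquad x\in Q,\qquad\xi\in Q^+,\qquad\xi^Tx=0. \tag{10}$$

For $M=(a+L)\times(c+L^\perp)$, with $L$ a closed subspace, these are the optimality conditions of a dual pair of conic linear programs, and $\xi^Tx$ is the duality gap. If moreover $Q=\mathbb R^n_+$ and (10) is solvable, the theorem of Goldman and Tucker [16] gives a solution with $x+\xi>0$. Since $\Phi$ depends only on $Q$, it yields an approximate counterpart for all $M$ and $Q$.

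**Theorem 5:** (a) *Let $(\bar x,\bar\xi)$ solve (10), and let $|e|\le1$, $0<t\le1$. Then there are $x\in Q$, $\xi\in Q^+$ and $h\in H$ with*

$$(x+h,\xi-h)\in M,\qquad x+\xi\ge te,\qquad\xi^Tx\le t^2/4,$$

$$|h|\le\tfrac12\big(1-\sqrt{1-t^2}\big)\le t^2/2,\qquad|x-\bar x|^2+|\xi-\bar\xi|^2\le1.$$

(b) *Suppose instead that $M$ meets $Q^o\times(Q^+)^o$. Then for every $e\in H$, system (2) has a solution $(x,\xi)\in M$ with $\xi^Tx\le|e|^2/4$.*

**Proof:** Let $R_M$ be as in vii). If $z,x,\xi$ are given by (3), then

$$(x+h,\xi-h)\in M\qquad\text{for}\qquad h=\tfrac12(R_Mz-w).$$

(a) Put $\bar z=\bar x+\bar\xi$, $\bar w=\bar x-\bar\xi$ and $\lambda=\sqrt{1-t^2}$. Then $R_M\bar z=\bar w$, and $\Phi(\bar w,0)=\bar z$ by theorem 1(c). The contraction principle gives $w$ with

$$w-\bar w=\lambda\big(R_M\Phi(w,te)-\bar w\big).$$

Define $z,x,\xi$ by (3), with $te$ in place of $e$. The cone conditions and the bound on $\xi^Tx$ follow from (2) and (4). Further $|w-\bar w|\le\lambda|z-\bar z|$, so that theorem 1(a) gives

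$$|z-\bar z|^2\le\lambda^2|z-\bar z|^2+t^2.$$

Thus $|z-\bar z|\le1$. The last two estimates follow from

$$h=\tfrac{1-\lambda}2(R_Mz-R_M\bar z),\qquad|x-\bar x|^2+|\xi-\bar\xi|^2=\tfrac12\big(|z-\bar z|^2+|w-\bar w|^2\big).$$

(b) Let $(x_0,\xi_0)\in M$ with $x_0\in Q^o$ and $\xi_0\in(Q^+)^o$. Put $w_0=x_0-\xi_0$ and $Uw=R_M\Phi(w,e)$. For $0<\lambda<1$ solve $w-w_0=\lambda(Uw-w_0)$, and define $x,\xi$ by (3). Then $h=\frac{1-\lambda}{2\lambda}(w-w_0)$, and monotonicity gives

$$0\le(\xi-h-\xi_0)^T(x+h-x_0)=(\xi-\xi_0)^T(x-x_0)-h^T(w-w_0)-|h|^2.$$

So $(\xi-\xi_0)^T(x-x_0)\ge0$. With (4) we obtain

$$\xi_0^Tx+\xi^Tx_0\le|e|^2/4+\xi_0^Tx_0.$$

Since $x_0$ and $\xi_0$ are interior points, the left side is at least $\rho(|x|+|\xi|)$ for a fixed $\rho>0$. Hence $w$ stays bounded as $\lambda\to1$. By vi), applied to $y\mapsto U(y+w_0)-w_0$, the map $U$ has a fixed point. At this point $h=0$, and (3) is the required solution. ∎

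**Note:** Let $M$ be the graph of a continuous skew-adjoint map $T$, and let $\bar x=\bar\xi=0$. Then theorem 5(a) is the approximate form of Tucker's theorem that $x\ge0$, $Tx\ge0$, $x+Tx>0$ is solvable. In infinite dimension the exact form can fail completely. Take the nonnegative cone of $\ell^2(\mathbb Z)$ and $(Tx)_k=x_{k+1}-x_{k-1}$. If $Tx\ge0$, the even and the odd subsequences of $x$ are monotone and tend to zero in both directions, so $x=0$. Theorem 5(a) applies nevertheless, with the same constants as in $\mathbb R^n$.
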